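# A SHORT PROOF OF THE WEAK CONSISTENCY OF KERNEL TIME SERIES REGRESSION ESTIMATORS, UNDER CORRECTED CONDITIONS

Claude

*Autonomous unpublished manuscript*

## Summary

Robinson's 1986 theorem on pointwise weak consistency of kernel regression under mixing is derived, in corrected form, from one elementary inequality for nonnegative variables. A single calculation covers all five of his dependence conditions, and under $\phi$-mixing no rate is needed. Correction is unavoidable, because the printed statement fails even for independent observations. Three intermediate claims of the original proof must be made hypotheses: negligible kernel tails, a denominator with mean bounded away from zero, and local uniform integrability of the response. Examples show that none can be omitted.

*Key words and phrases:* Time series, kernel regression, mixing conditions, uniform integrability, convergence in probability.

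## 1. Introduction

Consider a strictly stationary vector process $X_1,X_2,\dots$, and write $M_s^t=\sigma(X_s,\dots,X_t)$. The regressor $Z_t\in R^q$ is a fixed measurable function of $X_t,\dots,X_{t+a}$. The scalar response $Y_t$ is a fixed measurable function of $X_{t+b},\dots,X_{t+c}$, where $0\le b\le c$. Put $d=\max(a,c)$. We suppose throughout that $E|Y_1|<\infty$ and that $Z_1$ has a density $f(z)$. The quantity to be estimated is $m=m(0)$, where $m(z)=E(Y_1|Z_1=z)$.

Let $k$ be a bounded integrable function on $R^q$ with $\int k=1$, possibly taking negative values. Let $h_T\to0$ be positive definite matrices with determinants $H_T$. Define

$$w_t=\frac{k(h_T^{-1}Z_t)}{H_T},\qquad f_T=\frac1{T-a}\sum_{t=1}^{T-a}w_t,\qquad g_T=\frac1{T-d}\sum_{t=1}^{T-d}Y_tw_t,$$

and $m_T=g_T/f_T$, with $m_T=0$ if $f_T=0$.

The main theorem of Robinson [9], his Theorem 5.1, asserts that $m_T\to m$ in probability under first moment conditions and any one of five dependence conditions. Its proof uses three covariance inequalities and four lemmas from [8]. It goes through the five cases for the denominator, and again for the numerator, with truncation levels adapted to $T$ and to the case.

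We replace this by Lemma 3.1, which bounds a mean absolute deviation instead of a variance. Subtracting from each summand its conditional expectation given the distant future makes distant terms exactly orthogonal. By positivity, the product moments of nearby terms do not increase. Mixing is then used once, at one lag, so no mixing coefficients are summed and no cases are separated. The whole consistency proof is in Sections 3 and 4, and it quotes no lemma from elsewhere.

The theorem cannot be proved exactly as printed, because it is false. Three assertions in its proof do not follow from its hypotheses. Our Theorem 4.1 assumes these assertions, in the same or weaker form, and weakens the dependence conditions. They concern only the kernel, the bandwidth and the law of $(Y_1,Z_1)$. Section 5 verifies them under explicit amendments of the printed conditions and gives the counterexamples.

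The method descends from the mixingale arguments of McLeish [6] and Andrews [1]; see also [2]. Conditioning at a distant lag, bounding the conditional mean by mixing coefficients, and truncating at a fixed level all belong to that work. What we add is the use of positivity in Lemma 3.1, and the resulting common treatment of Robinson's conditions.

For independent data, consistency at almost every point under a first moment condition is in [4], [5]. Kernel estimators under mixing are also studied in [7], [10], [11], and related questions about rare events in [3]. We recall that some $\phi$-mixing results of Peligrad [7] need no rate. We have not been able to consult that paper, and claim no priority for this feature.

## 2. Mixing conditions

Let $\alpha(t)$, $\phi(t)$, $\psi(t)$ be the smallest values in $[0,\infty]$ such that

$$|P(A\cap G)-P(A)P(G)|\le\min\{\alpha(t),\ \phi(t)P(A),\ \psi(t)P(A)P(G)\}\tag{2.1}$$

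for all $s\ge1$ and all events $A\in M_1^s$, $G\in M_{s+t}^\infty$ of positive probability. These sequences are nonincreasing, and $\phi\le\psi$. Our assumptions carry the letter B, while the letter A refers to [9]. The first is optional, and is A3.4.

**B2.1** The pairs $(Z_1,Z_{1+j})$, $j>a$, have densities with a common bound on some fixed neighbourhood of the origin.

Put $r_T=TH_T$. When B2.1 holds, we may instead take $r_T=T$. Write

$$\theta_T(N)=\min\{\alpha(N)/H_T,\ \phi(N)\}.$$

**B2.2** $TH_T\to\infty$, and $\theta_T(\lceil\varepsilon r_T\rceil)\to0$ for every $\varepsilon>0$.

Apart from monotonicity requirements, which we do not need, Robinson assumes $TH_T\to\infty$ and one of the following:

- (i) $\sum_{t\le T}\alpha(t)=o(TH_T^2)$;
- (ii) B2.1, and $\sum_{\varepsilon T\le t\le T}\alpha(t)=o(TH_T^2)$ for every $\varepsilon>0$;
- (iii) $\sum_{t\le T}\phi(t)=o(TH_T)$;
- (iv) B2.1, and $\sum_{\varepsilon T\le t\le T}\phi(t)=o(TH_T)$ for every $\varepsilon>0$;
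- (v) $\psi(t)\to0$.

Each of these implies B2.2. It suffices to take $\varepsilon<1$ and $T$ large. Under (i), with $N=\lceil\varepsilon TH_T\rceil$,

$$\varepsilon TH_T\,\alpha(N)\le\sum_{t\le T}\alpha(t)=o(TH_T^2).$$

Under (ii), with $N=\lceil\varepsilon T\rceil$,

$$(\varepsilon T/2)\,\alpha(N)\le\sum_{\varepsilon T/2\le t\le T}\alpha(t)=o(TH_T^2).$$

In both cases $\alpha(N)/H_T\to0$. Each of (iii)–(v) forces $\phi(t)\to0$, which is enough because $r_T\to\infty$.

## 3. A finite-sample inequality

LEMMA 3.1. *Let $W_t$ be a fixed measurable function of $X_t,\dots,X_{t+d}$, with $0\le W_t\le B$ and mean $\mu$. For all positive integers $n$ and $N$,*

$$E\Big|\frac1n\sum_{t=1}^nW_t-\mu\Big|\le\Big\{\frac2n\sum_{j=0}^{N+d-1}E(W_1W_{1+j})\Big\}^{1/2}+2\min\{B\alpha(N),\ \mu\phi(N)\}.\tag{3.1}$$

PROOF. Put $F_t=M_{t+d+N}^\infty$, $Q_t=E(W_t|F_t)$ and $D_t=W_t-Q_t$, so that $W_t-\mu=D_t+(Q_t-\mu)$.

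If $s\le t$, then $Q_t$ is $F_s$-measurable and hence orthogonal to $D_s$. Thus

$$E(D_sD_t)=E(D_sW_t).$$

The right side vanishes when $t-s\ge N+d$, since $W_t$ is then $F_s$-measurable. It never exceeds $E(W_sW_t)$, since $Q_sW_t\ge0$. By stationarity, $E(n^{-1}\sum D_t)^2$ is therefore at most the quantity in braces in (3.1). So $E|n^{-1}\sum D_t|$ is at most its square root.

Next let $G=\{Q_t>\mu\}\in F_t$. Since $EQ_t=\mu$,

$$E|Q_t-\mu|=2E\{(W_t-\mu)I(G)\}=2\int_0^B\{P(W_t>x,\,G)-P(W_t>x)P(G)\}\,dx.$$

By (2.1) the integrand is at most $\alpha(N)$, and also at most $\phi(N)P(W_t>x)$. Integration gives the second term of (3.1). ∎

We condition on the future because the factor $P(A)$ in the definition of $\phi$ belongs to the earlier event. This is what produces $\mu$, rather than $B$, in front of $\phi(N)$.

## 4. Consistency of $m_T$

We introduce four further conditions.

**B4.1** $f(z)$ is bounded near the origin, and $m(z)$ is continuous at the origin.

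**B4.2** For every $\delta>0$, $\ \tau_T(\delta)=\sup_{\|z\|>\delta}|k(h_T^{-1}z)|/H_T\to0$.

**B4.3** $\liminf_{T\to\infty}|Ef_T|>0$.

**B4.4** $\lim_{L\to\infty}\limsup_{T\to\infty}E\{|Y_1w_1|\,I(|Y_1|>L)\}=0$.

THEOREM 4.1. *Under* B2.2 *and* B4.1–B4.4, *$m_T\to m$ in probability.*

PROOF. Take $T$ large, and let $C$ denote constants independent of $T$, $j$ and $\varepsilon$. Note that $\int|k(h_T^{-1}z)|dz/H_T=\int|k|$. For $v\ge0$ and small $\delta$, splitting at $\|Z_1\|=\delta$ therefore gives

$$E\{v(Z_1)|w_1|\}\le C\sup_{\|z\|\le\delta}v(z)+\tau_T(\delta)Ev(Z_1),\tag{4.1}$$

with $C$ independent of $v$ and $\delta$. The choice $v=1$ gives $E|w_1|\le C$. The choice $v(z)=|m(z)-m|$, with $T\to\infty$ and then $\delta\to0$, gives

$$Eg_T-mEf_T=E\{(m(Z_1)-m)w_1\}\to0.\tag{4.2}$$

Since $|w_t|\le C/H_T$, we always have $E|w_1w_{1+j}|\le C/H_T$. If B2.1 holds and $j>a$, fix a small $\delta$ and separate the event $\{\|Z_1\|\le\delta,\ \|Z_{1+j}\|\le\delta\}$ from its complement, to get

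$$E|w_1w_{1+j}|\le C\Big(\int|k|\Big)^2+2\tau_T(\delta)E|w_1|\le C.\tag{4.3}$$

For either choice of $r_T$, then, $E|w_1w_{1+j}|\le CT/r_T$ when $j>d$. With $N=\lceil\varepsilon r_T\rceil$ it follows that

$$\frac1T\sum_{j=0}^{N+d-1}E|w_1w_{1+j}|\le C\Big\{\frac{d+1}{TH_T}+\frac{N-1}{r_T}\Big\}\le C\Big\{\frac1{TH_T}+\varepsilon\Big\}.\tag{4.4}$$

Fix $L\ge1$, and let $V_t$ be either $1$ or $Y_tI(|Y_t|\le L)$. The positive and negative parts of $V_tw_t$ are at most $L|w_t|$. Apply Lemma 3.1 to each, with $B=CL/H_T$ and $\mu\le CL$. For $n=T-a$ or $n=T-d$, (4.4) yields

$$E\Big|\frac1n\sum_{t=1}^nV_tw_t-E(V_1w_1)\Big|\le CL\Big\{\frac1{TH_T}+\varepsilon\Big\}^{1/2}+CL\,\theta_T(N).$$

Letting $T\to\infty$ and then $\varepsilon\to0$ shows, by B2.2, that the left side tends to zero. Hence $E|f_T-Ef_T|\to0$, and

$$\limsup_TE|g_T-Eg_T|\le2\limsup_TE\{|Y_1w_1|\,I(|Y_1|>L)\}.$$

The right side tends to zero as $L\to\infty$, by B4.4. In view of (4.2), $E|g_T-mf_T|\to0$. By B4.3, $|f_T|$ exceeds a positive constant with probability tending to one, and on that event $m_T-m=(g_T-mf_T)/f_T$. ∎

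Condition B2.2 is weaker than (i)–(v). It holds for every $\phi$-mixing process as soon as $TH_T\to\infty$, with no rate and without B2.1. If $\alpha(t)=O(t^{-\lambda})$ with $\lambda>0$, it holds when $TH_T^{1+1/\lambda}\to\infty$. If in addition $\lambda\ge1$ and B2.1 holds, $TH_T\to\infty$ is enough.

## 5. The original conditions and their correction

Write $U_1=Y_1-m(Z_1)$. Besides the dependence conditions, Theorem 5.1 of [9] assumes that:

- $m(z)$ and $E(|U_1|\,|Z_1=z)$ are continuous at the origin (A5.1, A5.2);
- near the origin, $f$ is bounded and bounded away from zero, and $k$ is positive (A5.3, A5.9);
- the kernel satisfies one of the following (A3.1):
  1. $k$ has compact support;
  2. $|k(u)|\le C\exp(-D\|u\|^\rho)$ for some $D,\rho>0$, and $\liminf\|h_T\|^\rho\log H_T>-\infty$;
  3. $\|u\|^q|k(u)|\to0$ as $\|u\|\to\infty$, and $\|h_T\|^q\le CH_T$.

These give B4.1. The other three conditions correspond to assertions in the original proof. B4.2 follows from display (3.1) of [9], and B4.3 from its display (5.2). B4.4 follows from the claim, obtained there by Dini's theorem, that the conditional tail expectations of $|U_1|$ vanish uniformly near the origin. The following amendments secure all three.

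**B5.1** If the second kernel condition is the one used, then $\|h_T\|^\rho\log H_T\to0$.

**B5.2** Either $k\ge0$, or $f$ is continuous at the origin.

**B5.3** $\sup_{\|z\|\le\delta}E\{|U_1|I(|U_1|>L)\,|\,Z_1=z\}\to0$ as $\delta\to0$ and $L\to\infty$.

B5.3 requires no moment beyond the first. It holds, for example, if $U_1=\sigma(Z_1)e_1$, with $\sigma$ locally bounded and $e_1$ integrable and independent of $Z_1$.

COROLLARY 5.1. *Under the hypotheses of Theorem* 5.1 *of* [9], *in any of its five cases, and* B5.1–B5.3, *$m_T\to m$ in probability.*

PROOF. Section 2 gives B2.2.

For B4.2, note that $\|z\|>\delta$ implies $\|u\|>\delta/\|h_T\|$, where $u=h_T^{-1}z$. Under the three kernel conditions, $|k(u)|/H_T$ is then respectively zero for large $T$, at most

$$C\exp\{-\|h_T\|^{-\rho}(D\delta^\rho+\|h_T\|^\rho\log H_T)\},$$

or at most $C\delta^{-q}\|u\|^q|k(u)|$. Each bound tends to zero uniformly over these $u$.

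For B4.3, write $Ef_T=\int k(u)f(h_Tu)\,du$. If $k\ge0$, apply Fatou's lemma. If $f$ is continuous at the origin, dominated convergence gives, for small $\delta$,

$$Ef_T=\int_{\|h_Tu\|\le\delta}k(u)f(h_Tu)\,du+O(\tau_T(\delta))\to f(0),\tag{5.1}$$

and $f(0)>0$.

For B4.4, take $\delta$ small and $L$ large, so that $|m(z)|\le L/2$ on $\|z\|\le\delta$. When $\|Z_1\|\le\delta$,

$$|Y_1|I(|Y_1|>L)\le2|U_1|I(|U_1|>L/2).$$

Now use B5.3 and (4.1), with $v(z)=E\{|Y_1|I(|Y_1|>L)|Z_1=z\}$. ∎

In each example below the $X_t=(Y_t,Z_t)$ are independent and identically distributed, so (v) holds. All the printed hypotheses are satisfied, as are two of the three amendments, yet $m_T$ is inconsistent.

*Example* 1 (B5.3 omitted). Let $Z_1$ be uniform on $[-1,1]$, $k(u)=I(|u|\le1)/2$ and $h_T=T^{-1/2}$. Given $Z_1=z\ne0$, let $Y_1$ equal $z^{-2}$ with probability $z^2$, and zero otherwise. Given $Z_1=0$, let $Y_1=1\pm2$ with equal probabilities. Then $m(z)=1$ and $E(|U_1|\,|Z_1=z)=2(1-z^2)$ on $[-1,1]$. However,

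$$P(g_T\ne0)\le\frac T2\int_{-h_T}^{h_T}z^2\,dz=\frac1{3T^{1/2}}.$$

Thus $m_T=0$ with probability tending to one, while $m=1$.

*Example* 2 (B5.2 omitted). Let $k$ equal $2$ on $|u|\le1/2$, $-1$ on $1/2<|u|\le1$, and zero elsewhere. Define a density on $[-1,1]$ by

$$f(z)=\begin{cases}2/3,&4^{-j}/2<|z|\le4^{-j},\\ 1/6,&4^{-j}/4<|z|\le4^{-j}/2,\end{cases}\qquad j\ge0,$$

with $f(0)=1/6$. Let $Y_1=\pm1$ with equal probabilities, independently of $Z_1$, and let $h_T=T^{-1/2}$.

For $T=16^j$, the variable $K_t=k(Z_t/h_T)$ equals $2$ with probability $h_T/3$ and $-1$ with probability $2h_T/3$. It has mean zero and variance $2h_T$. By Lindeberg's theorem, $(2Th_T)^{-1/2}(\sum Y_tK_t,\sum K_t)$ converges in law along this subsequence to a pair of independent standard normal variables. So $m_T$ has a Cauchy limit law along it.

*Example* 3 (B5.1 omitted). Let $q=2$, $k(u)=\pi^{-1}\exp(-\|u\|^2)$ and $h_T=\mathrm{diag}\{(\log T)^{-1/2},T^{-1/2}\}$ for $T\ge3$. Then $\|h_T\|^2\log H_T\to-1/2$. Put $S=[1/4,1/3]\times[-1,1]$. Let $f$ be proportional to $1+|z_2|^{-1/2}I(z\in S)$ on $[-1,1]^2$, and let $Y_1=I(Z_1\in S)$, so that $m=0$.

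Integrating over the part of $S$ where $|z_2|\le T^{-1/2}$ gives

$$Eg_T\ge C^{-1}\,T^{1/2}\,T^{-1/9}\,T^{-1/4}\to\infty.$$

Also $\mathrm{Var}(g_T)\le Eg_T/(TH_T)$, so $g_T\to\infty$ in probability. Since $f_T-g_T$ is nonnegative with bounded mean, $m_T\to1$ in probability.

The first example reflects a general fact: in a basic setting, B4.4 is necessary for consistency with all admissible bandwidths.

PROPOSITION 5.1. *Let the $X_t=(Y_t,Z_t)$ be independent and identically distributed, with $q=1$, $Y_1\ge0$ and $k(u)=I(|u|\le1)/2$, and assume* B4.1. *If $m_T\to m$ in probability whenever $h_T\to0$ and $Th_T\uparrow\infty$, then* B4.4 *holds for every $h_T\to0$.*

PROOF. Otherwise there are $\eta>0$ and $b_j\to0$ such that

$$b_j^{-1}E\{Y_1I(Y_1>j^2)k(Z_1/b_j)\}\ge\eta.$$

We may choose $b_j<1$ with $T_j=\lceil j/b_j\rceil$ strictly increasing. Put $h_T=T_jb_j/T$ for $T_j\le T<T_{j+1}$. Then $h_T\to0$ and $Th_T\uparrow\infty$.

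For $T=T_j$, obtain $g_T'$ from $g_T$ by deleting the terms with $Y_t>j^2$. Markov's inequality and B4.1 give $P(g_T'\ne g_T)\le CT_jb_j/j^2\to0$. Consistency of $m_T$, with $Ef_T\le C$ and $\mathrm{Var}(f_T)\le C/(Th_T)$, now implies that $g_T'-mEf_T\to0$ in probability along $T_j$. These variables are bounded below by a constant, so their means have nonnegative lower limit by Fatou's lemma. But by (4.2) their means are at most $-\eta+o(1)$, a contradiction. ∎

## 6. Consistency of $f_T$ in mean square

Robinson reaches his regression theorem through a mean square result for $f_T$, his Theorem 3.1. We did not need it, but record it for completeness. The calculation is essentially his.

Suppose that $f$ is continuous at the origin, $TH_T\to\infty$, B4.2 holds, and one of (i)–(v) holds. Then $E(f_T-f(0))^2\to0$.

Indeed, the bias vanishes by (5.1). For bounded nonnegative $W$ and $W'$, Hoeffding's identity reads

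$$\mathrm{Cov}(W,W')=\int_0^\infty\!\!\int_0^\infty\{P(W>x,W'>y)-P(W>x)P(W'>y)\}\,dx\,dy.$$

Applying this and (2.1) to the positive and negative parts of the weights gives

$$\gamma_j=|\mathrm{Cov}(w_1,w_{1+a+j})|\le C\min\{\alpha(j)/H_T^2,\ \phi(j)/H_T,\ \psi(j)\},\qquad j\ge1.$$

Moreover,

$$\mathrm{Var}(f_T)\le C(TH_T)^{-1}+CT^{-1}\sum_{j=1}^T\gamma_j.$$

Any fixed number of the $\gamma_j$ contribute $O((TH_T)^{-1})$, so the bound tends to zero under (i), (iii) or (v). Under (ii) or (iv), the terms with $j<\varepsilon T$ contribute at most $C\varepsilon$ by (4.3), and the others contribute $o(1)$.
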